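# One-Shot Averaging Is Time-Optimal for Distributed TD(λ) Under Non-Reversible Markov Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $N$ agents sample transitions from copies of one Markov chain and want to compute the TD($\lambda$) fixed point. We determine the number of steps this takes, for every $N$ and every small target error, up to factors that depend on the discount and the conditioning of the features. The answer is a statistical term proportional to $1/N$ plus a burn-in. Additional agents can shorten the burn-in as well, by an amount given by an explicit integral over the boundary of the numerical range of the chain. For example, if the numerical range lies in a sector of half-angle $\alpha$, the burn-in shrinks like $(\log N)^{-(1-2\alpha/\pi)}$ until it saturates. The upper bound holds for every irreducible chain and uses a single average, with signed weights, after the last step. Under a regularity condition on the shape of the numerical range, no protocol is faster, even if the agents communicate at every step and restart from each other's states.

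## 1 Introduction

Policy evaluation asks for the discounted value of a fixed policy in a Markov Decision Process (MDP) that can only be sampled. On large state spaces the standard tool is temporal difference learning with linear features, TD($\lambda$), whose limit was identified by Tsitsiklis and Van Roy (1997). That limit is defined through the stationary distribution, whereas the data come from trajectories that start elsewhere.

This paper asks how much faster the limit can be found by $N$ agents than by one. Khodadadian et al. (2022) and Wang et al. (2023) obtained a linear speedup from periodic averaging. Liu and Olshevsky (2023) showed that one final average is enough for TD(0) with i.i.d. samples, and Tian, Paschalidis and Olshevsky (2024) extended this to TD($\lambda$) with Markov samples. By contrast, Salgia and Chi (2024) showed that a natural class of Q-learning methods needs repeated averaging.

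The guarantees for Markov samples begin only after every agent has run for a mixing time, and the speedup appears only at high accuracy. The same burn-in is familiar from parallel Monte Carlo (Gyori and Paulin, 2012), where it is generally taken not to decrease with the number of chains (Margossian et al., 2021). The usual ways around it need more structure, such as a coupling of the kernel (Jacob et al., 2020) or known metastable sets (Aristoff, 2015). These results leave open how fast $N$ agents can be, and whether they lose anything by communicating only once.

We answer both questions without assuming reversibility, which chains induced by policies rarely have. We give a formula for the optimal time in terms of the numerical range of $I-P$, where $P$ is the transition matrix. One-shot averaging attains it, and unlimited communication does not improve it.

Several ingredients are classical. Polynomial acceleration of non-symmetric problems is well developed when exact matrix-vector products are available; see Akian et al. (2022) for MDPs, and Cowal et al. (2025) for a link between Faber polynomials and random walks. There the cost is the degree of the polynomial. With sampled trajectories the size of the coefficients is a second cost, and our result is the trade-off between the two. Signed combinations also underlie step-size extrapolation (Huo et al., 2023). The sector condition is due to Varadhan (1995), and the integral in our formula is the one in the Ahlfors distortion theorem (Garnett and Marshall, 2005). For sectors, our weights come from a Mittag-Leffler function, and our hard chains are modeled on fractional difference schemes for stable processes with one-sided jumps.

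## 2 Background

### 2.1 Markov Decision Process (MDP)

The fixed policy induces an irreducible transition matrix $P$ on a finite set $S$, with stationary distribution $\mu$. Rewards satisfy $|r(s,s')|\le1$, and the discount factor is $\gamma\in(0,1)$. We write $\mathbb E_\mu$ when $s_0\sim\mu$ and $\mathbb E_s$ when $s_0=s$.

For complex functions on $S$, let $\langle f,g\rangle_\mu=\sum_s\mu(s)\overline{f(s)}g(s)$, with norm $\|f\|_\mu$. For vector-valued and matrix-valued functions we sum over entries. Operator norms of functions of $P$ refer to this norm, so $\|P\|\le1$. Let $\Pi$ be the orthogonal projection onto constants. For a polynomial $w(z)=\sum_tw_tz^t$, let $\|w\|_1=\sum_t|w_t|$. This norm is submultiplicative. We also set
$$U_m(z)=(1+z+\dots+z^{m-1})/m .$$

### 2.2 Value Function Approximation

Values are approximated by $\phi(s)^T\theta$ with $\theta\in\mathbb R^d$.

**Assumption 2.1.** For all $s$, $\|\phi(s)\|\le1$. Moreover $\mathbb E_\mu[\phi(s_0)\phi(s_0)^T]\succeq\omega I$ for some $\omega\in(0,1]$.

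Fix $\lambda\in[0,1]$, and put $\beta=\gamma\lambda$ and $\Gamma=1/((1-\gamma)\omega)$. Define
$$y(s,s')=\big(\gamma\phi(s')-\phi(s),\ r(s,s')\big)\in\mathbb R^{d+1}.$$
Then $\|y\|\le3$, and $y(s,s')^T(\theta,1)$ is the TD error. Let
$$Z=[-A,\ b]=(1-\beta)\sum_{k\ge0}\beta^k\,\mathbb E_\mu\big[\phi(s_0)\,y(s_k,s_{k+1})^T\big].$$
Up to the factor $1-\beta$, the vector $Z(\theta,1)=b-A\theta$ is the stationary mean of the TD($\lambda$) update. The TD($\lambda$) fixed point is $\theta^*=A^{-1}b$.

### 2.3 Distributed Model and Algorithm

Initial states are drawn from a distribution $\nu$. A *protocol* runs for $T$ steps. At each step, each of the $N$ agents selects either a fresh draw from $\nu$ or any state that any agent observed at an earlier step. It then observes an independent transition from that state, together with the reward and the features. Communication, computation and randomization are unrestricted. The protocol is *$\epsilon$-accurate* if its output satisfies $\mathbb E\|\hat\theta-\theta^*\|^2\le\epsilon^2$.

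Our algorithms use much less. Each agent follows one independent trajectory from $\nu$ and sends one message. For a trace length $h$, define along a trajectory
$$Y_t=(1-\beta)\,\phi(s_t)\sum_{k=0}^{h-1}\beta^k\,y(s_{t+k},s_{t+k+1})^T,\qquad \|Y_t\|_F\le3 .$$
The first algorithm is a weighted form of least-squares TD($\lambda$) (Boyan, 2002).

> **Algorithm 1** (one-shot averaging of weighted statistics).
> Input: $h$ and a real polynomial $w$ with $w(1)=1$.
> 1. Agent $i$ runs $T=\deg w+h$ steps and forms $\hat Z(i)=\sum_tw_tY_t$.
> 2. The agents compute $\bar Z=\frac1N\sum_i\hat Z(i)$.
> 3. Return a minimizer $\hat\theta$ of $\|\bar Z(\theta,1)\|$ over $\|\theta\|\le\Gamma$.

The second algorithm averages only parameter vectors. It is forward-view TD($\lambda$) with random pauses and step sizes of random sign.

> **Algorithm 2** (one-shot averaging of iterates).
> Input: $h$, $w$ and a number of updates $n$.
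> 1. Each agent sets $\theta_0=0$ and repeats the following for $j=0,\dots,n-1$.
>    - Draw $J$ with $\Pr(J=k)=|w_k|/\|w\|_1$ and advance $J$ steps. Call the current time $t$.
>    - Advance $h$ more steps and set $\theta_{j+1}=\theta_j+\frac12\|w\|_1\operatorname{sign}(w_J)\,Y_t(\theta_j,1)$.
> 2. Return the average of the $N$ vectors $\theta_n$.

### 2.4 Markov Sampling and Mixing

Let $\Omega$ be a closed convex subset of $\{\operatorname{Re}u\ge0\}$ that contains $[0,\infty)$ and is symmetric about the real axis. Let $\tau\ge1$ and $M\ge2$.

**Assumption 2.2.** We have $\nu\le M\mu$. For every complex $f$ with $\|f\|_\mu=1$,
$$\langle f,(I-P)f\rangle_\mu\in\Omega,\qquad\text{and}\qquad \operatorname{Re}\langle f,(I-P)f\rangle_\mu\ge1/\tau\ \text{ if }\Pi f=0 .$$

The numbers $\langle f,(I-P)f\rangle_\mu$ form the *numerical range* $W$ of $I-P$, which is compact and convex. Every irreducible chain satisfies the assumption for some parameters. One may take $\Omega=W+[0,\infty)$, any $M\ge1/\min_s\mu(s)$, and any $\tau$ at least the relaxation time of $(P+P^*)/2$. Reversibility corresponds to $\Omega=[0,\infty)$.

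We describe $\Omega$ by its opening angle at distance $\rho>0$ from the origin:
$$\alpha(\rho)=\max\{|\arg u|:\ u\in\Omega,\ |u|=\rho\}\in[0,\pi/2].$$
This function is nonincreasing, because $\Omega$ is convex and contains $0$. Increasing $\operatorname{Re}u$ or decreasing $|\operatorname{Im}u|$ keeps a point in $\Omega$. Hence a point $u\ne0$ lies in $\Omega$ exactly when $|\arg u|\le\alpha(|u|)$.

We call $\Omega$ *regular*, with constants $C_0\ge1$ and $\kappa\in[0,1/2)$, if
$$\alpha(\rho)\le C_0(\rho'/\rho)^\kappa\,\alpha(\rho')\qquad\text{for }1/\tau\le\rho\le\rho'\le1 .$$
Every sector is regular with $C_0=1$ and $\kappa=0$. Only the lower bound uses regularity.

### 2.5 Convergence time with a conventional burn-in

Throughout, $0<\epsilon\le1/8$, and
$$L=\log(M/\epsilon),\qquad L_\Gamma=\log(M\Gamma/\epsilon).$$
The letter $C$ denotes a universal constant that may change between occurrences. The following bound is of a standard type and serves as our baseline. It is proved in Section 7.

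**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, Algorithm 1 with suitable nonnegative weights is $\epsilon$-accurate with*
$$T\le C\Big(\frac{\Gamma^5\tau}{N\epsilon^2}+\tau L_\Gamma+\frac{L_\Gamma}{1-\gamma\lambda}\Big).$$

## 3 Main Result

Define
$$G(\rho)=\exp\left(\int_{1/\tau}^{\rho}\frac{\pi}{2\pi-2\alpha(x)}\,\frac{dx}{x}\right),\qquad\rho\ge1/\tau .$$
Let $\rho_N$ be the largest $\rho\in[1/\tau,1]$ with $G(\rho)\le1+(\log N)/L$, and set
$$B(N,L)=L\,\frac{G(\rho_N)}{\rho_N}.$$
We define $B(N,L_\Gamma)$ by replacing $L$ with $L_\Gamma$ in both places. Note that $B(1,L)=\tau L$. The next two theorems identify $B$ as the optimal burn-in.

**Theorem 3.1.** *There are $h$ and $w$, depending only on $(\Omega,\tau,M,\gamma,\lambda,\omega,N,\epsilon)$, for which Algorithm 1 is $\epsilon$-accurate on every instance satisfying Assumptions 2.1 and 2.2, with*
$$T\le C\Big(\frac{\Gamma^5\tau}{N\epsilon^2}+B(N,L_\Gamma)+\frac{L_\Gamma}{1-\gamma\lambda}\Big).$$

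**Theorem 3.2.** *There are $c,\tau_0>0$, depending only on $C_0$ and $\kappa$, with the following property. Let $\Omega$ be regular and $\tau\ge\tau_0$. Any protocol that is $\epsilon$-accurate on every instance satisfying Assumptions 2.1 and 2.2 has*
$$T\ge c\Big(\frac{\tau}{N\epsilon^2}+B(N,L)\Big).$$
*This holds for all $\gamma,\lambda,\omega$, already for $d=1$ and $\phi\equiv1$.*

The factor $\pi/(2\pi-2\alpha)$ lies in $[1/2,1]$. So for $1/\tau\le\rho\le\rho'$,
$$\sqrt{\frac{\rho'}{\rho}}\le\frac{G(\rho')}{G(\rho)}\le\frac{\rho'}{\rho},\qquad\text{and hence}\qquad\frac{G(\rho)}{\rho}\le\frac{G(\rho')}{G(\rho)}\cdot\frac{G(\rho')}{\rho'}.\tag{1}$$
It follows that $B(N,L_\Gamma)\le(L_\Gamma/L)^2B(N,L)$. Also $L_\Gamma/L\le1+\log\Gamma$ and $B(N,L)\ge L$. Under the hypotheses of Theorem 3.2, the optimal time over all protocols is therefore
$$T^*(N,\epsilon)\ \asymp\ \frac{\tau}{N\epsilon^2}+B(N,L),\tag{2}$$
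with constants depending only on $\Gamma$, $C_0$ and $\kappa$. **One-shot averaging attains this time for every $N$.**

For a sector of half-angle $\alpha$ we have $G(\rho)=(\tau\rho)^{\pi/(2\pi-2\alpha)}$. Uniformly in $\alpha\in[0,\pi/2]$, equation (2) becomes
$$T^*(N,\epsilon)\ \asymp\ \frac{\tau}{N\epsilon^2}+\frac{\tau L}{\big(1+\frac{\log N}{L}\big)^{1-2\alpha/\pi}}+\tau^{\frac{\pi}{2\pi-2\alpha}}L .$$
So for each $\alpha<\pi/2$ and large $\tau$, sufficiently many agents finish in a small fraction of the time $\tau$. For $\alpha=\pi/2$, no number of agents shortens the worst-case burn-in by more than a constant factor. We note three more consequences.

- **The range of linear speedup.** We have $T^*(N,\epsilon)\asymp T^*(1,\epsilon)/N$ exactly when $N\lesssim1+1/(\epsilon^2L)$, whichever regular $\Omega$ is given. Indeed, the condition is $NB\lesssim\tau(\epsilon^{-2}+L)$. By (1), $B\ge\tau L/(1+(\log N)/L)$. So the condition forces $\log N\lesssim L$, and in that range $B\asymp\tau L$.
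- **Short cycles.** Suppose the flow $\mu(s)P(s,s')$ is a nonnegative combination of directed cycles of length at most $\ell$, where $\ell\ge2$. The quadratic form of each cycle is circulant and takes values in the sector of half-angle $\pi/2-\pi/\ell$. Theorem 3.1 then applies with exponent $1-2\alpha/\pi=2/\ell$.
- **Thresholds.** Let $\Omega=\{|\operatorname{Im}u|\le v^{1/3}(\operatorname{Re}u)^{2/3}\}$ with $1/\tau\le v\le1$. This set is regular, and $G(\rho)\asymp\tau\min\{\rho,\sqrt{v\rho}\}$. The burn-in stays of order $\tau L$ until $\log N\asymp\tau vL$. It then falls like $1/\log N$, down to $\tau\sqrt v\,L$.

Algorithm 1 sends a matrix. The next theorem shows that averaging $d$-dimensional iterates also shortens the burn-in.

**Theorem 3.3.** *Suppose Assumptions 2.1 and 2.2 hold, $\rho\in[1/\tau,1]$, and $\log N\ge C\,\Gamma L_\Gamma^2\,G(\rho)$. Then Algorithm 2, with suitable inputs, is $\epsilon$-accurate and always stops within*
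$$C\,\Gamma L_\Gamma^2\Big(\frac{G(\rho)}{\rho}+\frac1{1-\gamma\lambda}\Big)$$
*steps. By (1), for fixed $\epsilon,M,\Gamma$ and large $N$, the best choice of $\rho$ gives $O(B(N,L))$ steps.*

Our constants are large, and we have not optimized the power of $\Gamma$. The gain over a conventional burn-in begins only when $\log N$ exceeds a multiple of $L$, which Theorem 3.2 shows to be unavoidable. The hard instances have more states than there are samples, as is usual when features are needed.

The upper bounds start from the identity used by Tian et al. (2024). For independent copies $X(1),\dots,X(N)$ of a random vector $X$,
$$\mathbb E\Big\|\frac1N\sum_iX(i)-x\Big\|^2=\|\mathbb EX-x\|^2+\frac1N\,\mathbb E\|X-\mathbb EX\|^2.\tag{3}$$
An individual agent can therefore afford a variance of order $N\epsilon^2$. We spend this allowance on signed weights that cancel the bias early. The lower bound comes from a chain in which all rewards lie about $LG(\rho)$ moves from the start, while moves occur at rate at most $\rho$.

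Both arguments use the inverse function $\Lambda=G^{-1}$, defined on $[1,\infty)$, and the nonincreasing function $a(t)=2\alpha(\Lambda(t))/\pi\in[0,1]$. Differentiating the inverse gives
$$\tau\Lambda(x)=\exp\int_1^x\big(2-a(t)\big)\frac{dt}{t},\qquad\frac{x'}{x}\le\frac{\Lambda(x')}{\Lambda(x)}\le\Big(\frac{x'}{x}\Big)^2\quad(x\le x').\tag{4}$$

## 4 Proof of Theorem 3.1

We need three lemmas, which are proved after the theorem.

**Lemma 4.1.** *We have $\|\theta^*\|\le\Gamma$ and $\|I-A/2\|\le1-1/(4\Gamma)$. The output of Algorithm 1 satisfies $\|\hat\theta-\theta^*\|^2\le8\Gamma^4\|\bar Z-Z\|_F^2$. If $\|w(P)-\Pi\|\le\xi$ and $\beta^h\le\xi$, then $\|\mathbb E\hat Z(i)-Z\|_F\le6\sqrt M\xi$.*

**Lemma 4.2.** *There is an entire function $F(u)=\sum_nc_nu^n$ with real coefficients and $c_0=1$ such that*
$$|F(u)|\le\frac{4200}{\tau|u|}\quad(u\in\Omega\setminus\{0\}),\qquad|c_n|\le12\,e^{G(\rho)}(8\rho)^{-n}\quad(\rho\ge1/\tau).$$

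**Lemma 4.3.** *There is a universal constant $C_1$ such that for each $\rho\in[1/\tau,1]$ some real polynomial $q$, depending only on $(\Omega,\tau,\rho)$, satisfies*
$$q(1)=1,\qquad\deg q\le C_1G(\rho)/\rho,\qquad\|q\|_1\le e^{C_1G(\rho)},\qquad\|q(P)-\Pi\|\le1/e .$$

*Proof of Theorem 3.1.* Here $\rho_N$ is defined using $L_\Gamma$. Set
$$\epsilon_1^2=\frac{\epsilon^2}{8\Gamma^4},\qquad\ell=\Big\lceil\log\frac{108M}{\epsilon_1^2}\Big\rceil\le CL_\Gamma,\qquad\xi=e^{-\ell},\qquad h=\Big\lceil\frac{\ell}{1-\beta}\Big\rceil.\tag{5}$$
Then $\beta^h\le\xi$. By Lemma 4.1, it suffices to show $\mathbb E\|\bar Z-Z\|_F^2\le\epsilon_1^2$. Fix a universal $C_2\ge1$ with $(2C_1+1)\ell\le C_2L_\Gamma$.

If $\log N<C_2L_\Gamma$, then $G(\rho_N)\le1+C_2$. Applying (1) to $1/\tau\le\rho_N$ gives $\tau L_\Gamma\le(1+C_2)B(N,L_\Gamma)$, so Lemma 2.1 proves the claim.

Otherwise, define $\rho$ by $G(\rho)=\min\{G(1),\,(\log N)/(C_2L_\Gamma)\}$. Then $\rho\le\rho_N$ and $G(\rho_N)\le2C_2G(\rho)$. Take $w=q^\ell$, with $q$ from Lemma 4.3. Since $w(P)-\Pi=(q(P)-\Pi)^\ell$, we have $\|w(P)-\Pi\|\le\xi$. Also $\|\hat Z(i)\|_F\le3\|w\|_1$ and $N\ge e^{(2C_1+1)\ell G(\rho)}$. By (3) and Lemma 4.1,
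$$\mathbb E\|\bar Z-Z\|_F^2\le36M\xi^2+\frac{9e^{2C_1\ell G(\rho)}}{N}\le36M\xi^2+9\xi\le\epsilon_1^2 .$$
Finally, (1) gives $\deg w\le C_1\ell\,G(\rho)/\rho\le2C_1C_2\,\ell\,G(\rho_N)/\rho_N\le CB(N,L_\Gamma)$. ∎

### 4.1 Proof of Lemma 4.1

Let $K=(\gamma-\beta)P(I-\beta P)^{-1}$. Then $(I-\beta P)^{-1}(I-\gamma P)=I-K$ and $\|K\|\le(\gamma-\beta)/(1-\beta)\le1$. For $x\in\mathbb R^d$ and $f=\phi^Tx$,
$$Ax=(1-\beta)\sum_s\mu(s)\phi(s)\,((I-K)f)(s).$$
Hence $x^TAx\ge(1-\gamma)\|f\|_\mu^2\ge\|x\|^2/\Gamma$. So $\|A^{-1}\|\le\Gamma$, and $\|b\|\le1$ gives $\|\theta^*\|\le\Gamma$.

Since $\|K\|\le1$, we have $\|(I-K)f\|_\mu^2\le2\langle f,(I-K)f\rangle_\mu$, and thus $\|Ax\|^2\le2x^TAx$. It follows that $\|x-Ax/2\|^2\le(1-1/(2\Gamma))\|x\|^2$, which gives the second claim.

On the ball $\|\theta\|\le\Gamma$ we have $\|(\theta,1)\|\le\sqrt2\,\Gamma$. Comparing $\hat\theta$ with the feasible point $\theta^*$ gives
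$$\|A(\hat\theta-\theta^*)\|=\|Z(\hat\theta,1)\|\le2\sqrt2\,\Gamma\|\bar Z-Z\|_F,$$
which gives the third claim.

For the last claim, let $f(s)=\mathbb E_sY_0$ and $Z_h=\mathbb E_\mu Y_0$. Then $\|Z_h-Z\|_F\le3\beta^h$, and
$$\mathbb E\hat Z(i)-Z_h=\sum_s\nu(s)\,((w(P)-\Pi)f)(s).$$
Since $\|\nu/\mu\|_\mu\le\sqrt M$ and $\|f\|_\mu\le3$, the right side has norm at most $3\sqrt M\xi$. ∎

### 4.2 Proof of Lemma 4.2

We first build a holomorphic function whose modulus is comparable to $\Lambda$ and whose values on the line $\operatorname{Re}\zeta=1$ avoid $-\Omega$.

Let $m$ be the measure on $[1,\infty)$ with $m([1,t])=1-a(t+)$. Its mass is at most one, and $m([1,t))\le1-a(t)$. By (4) and Fubini's theorem,
$$\tau\Lambda(x)=x\exp\int\log\max\{1,x/t\}\,dm(t),\qquad x\ge1 .$$
For $\operatorname{Re}\zeta>0$, define with principal branches
$$\chi(\zeta)=\frac{\sqrt{1+\zeta^2}+\sqrt{4+\zeta^2}}{3},\qquad\psi(\zeta)=\frac{32\,\zeta}{\tau}\exp\int\log\chi(\zeta/t)\,dm(t).$$
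The two square roots lie in the same quadrant. Therefore
$$9|\chi(\zeta)|^2\ge|1+\zeta^2|+|4+\zeta^2|\ge\max\{3,\tfrac34|\zeta|^2\},$$
where the last step uses $3\zeta^2=4(1+\zeta^2)-(4+\zeta^2)$. Together with the triangle inequality, this gives $\frac14\le|\chi(\zeta)|/\max\{1,|\zeta|\}\le2$. Hence
$$8\Lambda(|\zeta|)\le|\psi(\zeta)|\le64\Lambda(|\zeta|)\le64|\zeta|^2/\tau\qquad(\operatorname{Re}\zeta\ge1).\tag{6}$$

Now let $\operatorname{Re}\zeta=1$ and $\operatorname{Im}\zeta\ge0$. Then $0\le\arg\zeta\le\pi/2-1/|\zeta|$, and
$$0\le\arg\chi(\zeta/t)\le\tfrac12\arg(t^2+\zeta^2)\le\pi/2 .$$
If $t\ge2|\zeta|$, then $t^2+\zeta^2$ has real part at least $3|\zeta|^2$ and imaginary part at most $2|\zeta|$, so $\arg\chi(\zeta/t)\le1/(3|\zeta|)$. Splitting the integral at $t=2|\zeta|$ yields
$$0\le\arg\psi(\zeta)\le\pi-\alpha\big(\Lambda(2|\zeta|)\big)-\frac{2}{3|\zeta|}.$$

Let $u\in\Omega$. If $|u|\ge\Lambda(2|\zeta|)$, the angle between $-u$ and $\psi(\zeta)$ is at least $2/(3|\zeta|)$, and $\sin(2/(3|\zeta|))\ge1/(2|\zeta|)$. If $|u|<\Lambda(2|\zeta|)$, then $|\psi(\zeta)|\ge2|u|$ by (4) and (6). Using conjugation for $\operatorname{Im}\zeta<0$, we obtain in all cases
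$$|\psi(\zeta)+u|\ge\frac{\max\{|u|,|\psi(\zeta)|\}}{2|\zeta|}\qquad(\operatorname{Re}\zeta=1,\ u\in\Omega).\tag{7}$$

Define
$$F(u)=\frac{24}{2\pi i}\int_{\operatorname{Re}\zeta=1}\frac{e^\zeta}{\zeta^5}\,\frac{\psi(\zeta)}{\psi(\zeta)+u}\,d\zeta .$$
By (6), this is holomorphic off the closed set $\{-\psi(\zeta):\operatorname{Re}\zeta=1\}$, and by (7) that set misses $\Omega$. Since $\int|\zeta|^{-2}|d\zeta|=\pi$ along the line, (6) and (7) give
$$|F(u)|\le\frac{24e}{2\pi}\cdot\frac{128\pi}{\tau|u|}\le\frac{4200}{\tau|u|}\qquad(u\in\Omega\setminus\{0\}).$$

The Taylor coefficients at zero are
$$c_n=\frac{24}{2\pi i}\int_{\operatorname{Re}\zeta=1}e^\zeta\zeta^{-5}(-\psi(\zeta))^{-n}\,d\zeta .$$
They are real by conjugate symmetry, and $c_0=24/4!=1$. The integrand is $O(|\zeta|^{-5})$ on vertical strips, so we may move the contour to $\operatorname{Re}\zeta=G(\rho)$. There $|\psi|\ge8\rho$, which gives the stated bound on $c_n$.

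Since $\rho$ can be arbitrarily large, the Taylor series is entire. It agrees with the integral on $\Omega$, because $\Omega$ is connected and contains $0$. ∎

### 4.3 Proof of Lemma 4.3

Lemma 4.2 concerns only $\Omega$ and $\tau$, so we may apply it with $10^5\tau$ in place of $\tau$. This multiplies $G(\rho)$ by at most $10^5$. With $g=10^5G(\rho)$, we obtain
$$|c_n|\le12e^g(8\rho)^{-n},\qquad|F(u)|\le0.042\quad\text{for }u\in\Omega,\ |u|\ge1/\tau .$$
Let $m=\lceil2/\rho\rceil$ and $k=\lceil2g\rceil+10$. Put $V(z)=(1-z)U_m(z)=(1-z^m)/m$, so that $\|V\|_1\le\rho$ and $\|U_m\|_1=1$. Define
$$q(z)=U_m(z)^k\sum_{n=0}^kc_n(1-z)^n=\sum_{n=0}^kc_nV(z)^nU_m(z)^{k-n}.$$
Then $q(1)=1$, $\deg q\le km$, and $\|q\|_1\le12e^g\sum_n8^{-n}\le14e^g$. These are the first three claims.

Suppose $|z|\le1$, $u=1-z\in\Omega$ and $|u|\ge1/\tau$. If $|u|\le4\rho$, the first expression for $q$ gives
$$|q(z)|\le|F(u)|+12e^g2^{-k}\le1/8 .$$
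If $|u|>4\rho$, then $|U_m(z)|\le\rho/|u|\le1/4$, and the second expression gives
$$|q(z)|\le12e^g\sum_{n=0}^k8^{-n}4^{n-k}\le24e^g4^{-k}\le1/8 .$$

By Assumption 2.2, these two cases cover the numerical range of $P$ restricted to the invariant subspace $\ker\Pi$. The theorem of Crouzeix and Palencia (2017) states that for any operator $Q$ on a finite-dimensional complex Hilbert space and any polynomial $q$, the norm $\|q(Q)\|$ is at most $1+\sqrt2$ times the maximum of $|q|$ on the numerical range of $Q$. Thus $\|q(P)-\Pi\|\le(1+\sqrt2)/8<1/e$. ∎

## 5 Proof of Theorem 3.2

Constants in this section may depend on $C_0$ and $\kappa$. We keep $a$ on $[1,G(1)]$, extend it to $(0,\infty)$ by its two endpoint values, and define $\Lambda$ on $(0,\infty)$ by (4). Monotonicity of $\alpha$ and regularity then give
$$\frac\pi2a(t)\le\alpha(\Lambda(t))\quad(0<t\le G(1)),\qquad a(t)\le C_0(t'/t)^{2\kappa}a(t')\quad(0<t\le t').\tag{8}$$

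A *Stieltjes function* has the form
$$\Psi(\zeta)=\Psi_\infty+\int_{[0,\infty)}\frac{d\varsigma(t)}{t+\zeta},$$
where $\Psi_\infty\ge0$ and $\varsigma$ is a nonnegative measure with $\int(1+t)^{-1}d\varsigma<\infty$. The first lemma fits such a function inside $\Omega$, and the second turns it into a Markov chain. Their proofs follow that of the theorem.

**Lemma 5.1.** *There are a constant $c_2\in(0,1]$ and a Stieltjes function $\Psi$ such that $c_2\Lambda(x)\le x^2\Psi(x)\le\Lambda(x)$ for all $x>0$, and $|\zeta|^2\Psi(\zeta)\in\Omega$ whenever $\operatorname{Re}\zeta>0$ and $|\zeta|\le G(1)$.*

**Lemma 5.2.** *Let $x_0=2/c_2$. Suppose $\rho\in[1/\tau,1]$ and $G(\rho)\ge8x_0$, and put $\sigma=1-2x_0/G(\rho)$. For every $n\ge1$ there is an irreducible chain on $\{0,\dots,n\}$ that satisfies both conditions on $P$ in Assumption 2.2, and has*
$$\mu(n)=\tfrac12,\qquad\mu(0)=\tfrac12\sigma^{2(n-1)},\qquad P(x,x)\ge1-\rho,\qquad P(x,y)=0\ \text{ for }y>x+1 .$$

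*Proof of Theorem 3.2.* Take $\phi\equiv1$, so that $\theta^*=\mathbb E_\mu[r(s_0,s_1)]/(1-\gamma)$. We bound $T$ below by each of the two terms separately.

Both bounds use the following two-point argument. Suppose two experiments have targets at least $4\epsilon$ apart, and can be coupled so that the outputs agree with probability at least $1/2$. Then the average of the two mean squared errors is at least $\frac12(2\epsilon)^2>\epsilon^2$.

**The statistical term.** This part is standard; compare Nagaraj et al. (2020). On $\{0,1\}$, let
$$P_\pm(0,1)=\frac{1\pm4\epsilon}{2\tau},\qquad P_\pm(1,0)=\frac{1\mp4\epsilon}{2\tau},\qquad r(s,s')=s',$$
with $\nu$ uniform. Both chains are reversible, have spectral gap $1/\tau$, and satisfy $\nu\le2\mu$. Since $\mu_\pm(1)=\frac12\pm2\epsilon$, the targets are at least $4\epsilon$ apart.

Bounding relative entropy by $\chi^2$-divergence shows that each transition contributes at most $256\epsilon^2/\tau$. If $T\le\tau/(512N\epsilon^2)$, the chain rule and Pinsker's inequality put the two transcripts within total variation distance $1/2$. The protocol then fails.

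**The hard chain for the burn-in.** Set $\tau_0=64x_0^2$, so that $G(1)\ge\sqrt\tau\ge8x_0$. Define $\rho\le1$ by $G(\rho)=\max\{G(\rho_N),8x_0\}$. By (1),
$$L\,G(\rho)/\rho\ge B(N,L)/(8x_0).\tag{9}$$
Let $R=\max\{M/2,1/(4\epsilon)\}\ge2$. Then $M/\epsilon\le8R^2\le R^5$. Apply Lemma 5.2 with $n=1+\lfloor\log R/\log\sigma^{-2}\rfloor$. Since $\log\sigma^{-2}\le8x_0/G(\rho)$, we get
$$\mu(0)\ge\frac1{2R},\qquad n\ge\frac{L\,G(\rho)}{40x_0}.\tag{10}$$

We call the states of this chain *levels*. If $R=M/2$, start at level $0$ and call $n$ the goal. Otherwise, use the time-reversed chain, start at level $n$, and call $0$ the goal. Reversal preserves the holding probabilities and conjugates the quadratic form, and the reversed chain moves down by at most one. In either case:

- the starting level has stationary mass at least $1/M$;
- the goal has stationary mass at least $2\epsilon$;
- reaching the goal takes at least $n$ changes of level;
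- each transition changes the level with probability at most $\rho$.

Next we hide the levels by random relabeling, a standard device in query lower bounds. Replace each level by $8N^2T^2$ copies. Every transition, and every draw from $\nu$, chooses its copy index uniformly at random. The new matrix $I-P$ is the orthogonal direct sum of the old one and an identity matrix, so Assumption 2.2 holds. Name the states by a uniformly random permutation.

Consider the two reward functions $r_\pm(s,s')=\pm\mathbf 1\{s'\text{ is at the goal level}\}$. Their targets are at least $4\epsilon$ apart and do not depend on the names.

**The goal is not found.** Run the protocol in an auxiliary experiment where all rewards are zero and every sampled state receives a new name, drawn uniformly without replacement. Generate levels and copy indices from separate randomness.

The queries form a forest with at most $NT$ edges and depth at most $T$. This forest depends only on the names and on the protocol's own randomness. Conditional on the forest, the levels along each path therefore follow the level chain.

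If the goal is reached, some $n$ edges on a single path all change the level. There are at most $NT$ choices for the deepest of these edges and at most $\binom T{n-1}$ choices for the others. Thus
$$\Pr(\text{goal reached})\le NT\binom{T}{n-1}\rho^n\le\frac{Nn(T\rho)^n}{n!}\le N\Big(\frac{2eT\rho}{n}\Big)^n .$$
Suppose $T\le c_3n/\rho$, where $c_3=e^{-40x_0}/(8e)$. If $\rho_N=1$, then $\rho=1$ and $T<n$, so the goal cannot be reached. If $\rho_N<1$, then $\log N\le LG(\rho)\le40x_0n$ by (10), so the probability above is at most $1/4$.

At most $2NT$ states are sampled, so some copy index repeats with probability at most $1/4$. Now couple both true experiments to the auxiliary one, assigning each state its name when it is first visited. If no index repeats and the goal is not reached, all three transcripts coincide. This has probability at least $1/2$, so the protocol fails for some sign and some naming.

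We conclude that $T>c_3n/\rho$. By (9) and (10), this is at least a constant times $B(N,L)$. ∎

### 5.1 Proof of Lemma 5.1

We specify $\Psi$ through an exponent function $\eta$. The argument of $\Psi$ will be controlled by a weighted average of $\eta$. For $\eta=a$ this average could exceed the permitted angle, so we lower $a$ slightly after each of its decreases.

Let $E$ be exponential with rate $\kappa+\frac12$. Then $\mathbb EE\le2$ and $\mathbb Ee^{2\kappa E}=\frac{1+2\kappa}{1-2\kappa}$. Put
$$c_0=\frac{1-2\kappa}{C_0(1+2\kappa)},\qquad\eta(t)=(1+c_0)a(t)-c_0\,\mathbb E\,a(te^{-E}).$$
Monotonicity gives $\eta\le a$, and (8) gives $\eta\ge0$. For $y\ge0$ we have $\int_0^\infty(a(te^{-y})-a(t))\,dt/t\le y$. Hence
$$\int_0^\infty\big(a(t)-\eta(t)\big)\frac{dt}{t}\le2.\tag{11}$$

For a constant $c_1>0$ chosen below, define
$$\Psi(\zeta)=\frac{c_1}{\tau}\exp\int_0^\infty\eta(t)\Big(\frac1{t+\zeta}-\frac1{t+1}\Big)dt .$$
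This function is holomorphic off $(-\infty,0]$ and positive on $(0,\infty)$. For $\operatorname{Im}\zeta>0$,
$$-\arg\Psi(\zeta)=\int_0^\infty\eta(t)\frac{\operatorname{Im}\zeta}{|t+\zeta|^2}\,dt\in[0,\pi),\tag{12}$$
so $\operatorname{Im}\Psi\le0$ on the upper half-plane. Any function with these three properties is a Stieltjes function (Schilling et al., 2012, Chapter 7).

**Modulus.** For $x>0$, the positive and negative parts of $t\mapsto(t+x)^{-1}-t^{-1}\mathbf 1\{t>x\}$ each have integral $\log2$. Since $0\le\eta\le1$, the quantity $\log(\tau\Psi(x)/c_1)$ is within $2\log2$ of $-\int_1^x\eta(t)\,dt/t$. With (4), (11) and $4e^2<30$, this gives
$$\frac{c_1}{30}\Lambda(x)\le x^2\Psi(x)\le30c_1\Lambda(x).\tag{13}$$

**Argument.** Let $X$ be independent of $E$, with $\Pr(X>y)=\frac2\pi\arctan e^{-y}$. This law is symmetric, and $\Pr(X>y)\le e^{-y}$. If $\operatorname{Re}\zeta>0$ and $|\zeta|=x$, then (12) gives
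$$|\arg\Psi(\zeta)|\le\int_0^\infty\eta(t)\frac{x}{t^2+x^2}\,dt=\frac\pi2\,\mathbb E\,\eta(xe^{-X}).$$
Since $\kappa<1/2$, there is $y_0\ge0$ such that $2e^{-y}\le\frac{c_0}2e^{-(\kappa+1/2)y}$ for all $y\ge y_0$. We claim that
$$\mathbb E\,\eta(xe^{-X})=(1+c_0)\,\mathbb E\,a(xe^{-X})-c_0\,\mathbb E\,a(xe^{-X-E})\le a(xe^{-y_0}).\tag{14}$$

The inequality is linear in $a$, and it is an equality for constants. By the layer-cake formula, it suffices to check it when $a$ is the indicator of $(0,t_0)$ or $(0,t_0]$. With $y=\log(x/t_0)$, the middle expression is then
$$(1+c_0)\Pr(X>y)-c_0\Pr(X+E>y).$$
This never exceeds $\Pr(X>y)\le1$. For $y\ge y_0$ it is nonpositive, because $\Pr(X+E>y)\ge\frac12\Pr(E>y)$. This proves (14).

For $x\le G(1)$, (8) and (14) give $|\arg\Psi(\zeta)|\le\alpha(\Lambda(xe^{-y_0}))$. Since $|t+\zeta|\ge(t+x)/\sqrt2$, the Stieltjes representation, (13) and (4) give
$$|\zeta|^2|\Psi(\zeta)|\le\sqrt2\,x^2\Psi(x)\le43c_1e^{2y_0}\Lambda(xe^{-y_0}).$$
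Choose $c_1=e^{-2y_0}/43$ and $c_2=c_1/30$. Then $u=|\zeta|^2\Psi(\zeta)$ satisfies $|\arg u|\le\alpha(|u|)$, so $u\in\Omega$. The bounds on the positive axis follow from (13). ∎

### 5.2 Proof of Lemma 5.2

**Construction.** Put $k=G(\rho)/2$, so that $\sigma=1-x_0/k\ge3/4$. Expand
$$k^2\Psi(k(1-z))=\sum_{j\ge0}p_jz^j,\qquad p_j=k^2\Psi_\infty\mathbf 1\{j=0\}+\int\frac{k^{j+2}}{(t+k)^{j+1}}\,d\varsigma(t).$$
The sequence $(p_j)$ is nonnegative, nonincreasing and convex. Moreover $p_0=k^2\Psi(k)\le\Lambda(k)\le\rho$.

For $f:\{0,\dots,n\}\to\mathbb C$ and $0\le x<n$, set
$$g(x)=f(x+1)-f(x),\qquad J(x)=\sum_{y=0}^x\sigma^{-2y}p_{x-y}\,g(y).$$
Let $J(-1)=J(n)=0$, and define $\mathcal Lf(x)=J(x)-J(x-1)$. Explicitly,
$$\mathcal Lf(x)=\sigma^{-2x}\Big(p_0\,g(x)\mathbf 1\{x<n\}-\sum_{j=1}^xD_j\,g(x-j)\Big),$$
where $D_j=\sigma^{2j}(p_{j-1}-p_j)$ if $x<n$, and $D_j=\sigma^{2j}p_{j-1}$ if $x=n$. In both cases $D_j$ is nonnegative and nonincreasing in $j$. With the convention $D_{x+1}=0$,
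$$-\sum_{j=1}^xD_j\,g(x-j)=\sum_{j=1}^x(D_j-D_{j+1})\big(f(x-j)-f(x)\big).$$
Thus $\mathcal L$ is a Markov generator. Its upward jumps have size one, and its total rate at $x$ is at most $2p_0\sigma^{-2x}$.

Assign masses
$$m(0)=\sum_{x=-\infty}^{0}\sigma^{-2x},\qquad m(x)=\sigma^{-2x}\ \ (0<x<n),\qquad m(n)=\sum_{x=0}^{n-1}m(x)=\frac{\sigma^{-2(n-1)}}{1-\sigma^2}.$$
Since $\sigma^2\ge1/2$, we have $m(x)\ge\sigma^{-2x}$ for every $x$. Therefore
$$Pf(x)=f(x)+\frac{\mathcal Lf(x)}{2m(x)}$$
defines a transition matrix with $P(x,x)\ge1-\rho$. Because $\sum_x\mathcal Lf(x)=0$, the distribution $\mu\propto m$ is stationary. It has the stated values at $0$ and $n$.

**Numerical range.** Summation by parts gives
$$\frac{\langle f,(I-P)f\rangle_\mu}{\|f\|_\mu^2}=\frac{\mathcal E}{2\sum_xm(x)|f(x)|^2},\qquad\mathcal E=\sum_{0\le y\le x<n}\sigma^{-2y}p_{x-y}\,\overline{g(x)}\,g(y).\tag{15}$$
Extend $f$ to $\mathbb Z$ by its endpoint values, and let $H(x)=\sigma^{-x}(f(x)-f(n))$. Then
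$$\|H\|_{\ell^2}^2=\sum_{x=0}^nm(x)|f(x)-f(n)|^2,\qquad\sigma^{-x}g(x)=\sigma H(x+1)-H(x).$$
Write $\sigma^{-2y}=\sigma^{x-y}\sigma^{-x}\sigma^{-y}$ in (15), and let $\hat H(z)=\sum_xH(x)z^x$. Parseval's identity gives
$$\mathcal E=\frac1{2\pi}\int_0^{2\pi}|\zeta_v|^2\Psi(\zeta_v)\,|\hat H(e^{iv})|^2\,dv,\qquad\zeta_v=k(1-\sigma e^{iv}).$$
Here $\operatorname{Re}\zeta_v\ge x_0$ and $|\zeta_v|\le2k\le G(1)$. By Lemma 5.1 and convexity, $\mathcal E\in\|H\|_{\ell^2}^2\,\Omega$. The choice of $m(n)$ ensures $\|H\|_{\ell^2}^2\le2\sum_xm(x)|f(x)|^2$. Since $0\in\Omega$, the ratio in (15) lies in $\Omega$.

**Gap.** For $\operatorname{Re}\zeta\ge x_0$ and $t\ge0$,
$$|\zeta|^2\operatorname{Re}\frac1{t+\zeta}\ge(t+x_0)\Big(\frac{|\zeta|}{t+|\zeta|}\Big)^2\ge\frac{x_0^2}{t+x_0}.$$
Integrating, and using Lemma 5.1 and (4), we get
$$|\zeta|^2\operatorname{Re}\Psi(\zeta)\ge x_0^2\Psi(x_0)\ge c_2x_0/\tau=2/\tau .$$
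If $\Pi f=0$, then $\|H\|_{\ell^2}^2\ge\sum_xm(x)|f(x)|^2$. The ratio in (15) then has real part at least $1/\tau$. In particular, only constants are fixed by $P$. As $\mu>0$, the chain is irreducible. ∎

## 6 Proof of Theorem 3.3

An agent's iterate is correlated with its current state, so we follow the two jointly.

Take $n=\lceil4\Gamma\log(4\Gamma/\epsilon)\rceil\le C\Gamma L_\Gamma$. Choose an integer $\ell\le CL_\Gamma$ such that $\xi=e^{-\ell}$ satisfies
$$\xi\,(\sqrt M+6\Gamma n)\le\frac{\epsilon}{48\Gamma}.\tag{16}$$
Let $h=\lceil\ell/(1-\beta)\rceil$ and $w=q^\ell$, with $q$ from Lemma 4.3. The algorithm uses at most $n(\deg w+h)$ steps, which is the claimed time.

Fix an agent. Let $S_j$ be its state at the start of stage $j$, and define
$$x_j=(\theta_j,1),\qquad g_j(s)=\frac{\mathbb E[x_j\mathbf 1\{S_j=s\}]}{\mu(s)},\qquad\tilde g_j=w(P)^*g_j .$$
Then $\Pi g_j=\mathbb Ex_j$, $\|g_0\|_\mu\le\sqrt M$, and $\|\tilde g_j-\mathbb Ex_j\|_\mu\le\xi\|g_j\|_\mu$.

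Let $Q=\sum_t|w_t|P^{t+h}/\|w\|_1$, which is a contraction. For any $f:S\to\mathbb R^{d+1}$, conditioning on $J$ and using the Markov property gives
$$\langle f,g_{j+1}\rangle_\mu=\langle Qf,g_j\rangle_\mu+\tfrac12\,\mathbb E_\mu\Big[f(s_h)^T\big(Y_0\,\tilde g_j(s_0),\,0\big)\Big].$$
By the Cauchy–Schwarz inequality,
$$\|g_{j+1}\|_\mu\le\|g_j\|_\mu+\tfrac32\big(\|\mathbb Ex_j\|+\xi\|g_j\|_\mu\big).\tag{17}$$
Taking $f$ constant gives $\mathbb E\theta_{j+1}=\mathbb E\theta_j+\frac12\mathbb E_\mu[Y_0\tilde g_j(s_0)]$.

Let $\Delta_j=\mathbb E\theta_j-\theta^*$, so that $Z\,\mathbb Ex_j=-A\Delta_j$. We have $\|\mathbb E_\mu Y_0-Z\|_F\le3\xi$ and $\|\mathbb Ex_j\|\le\|g_j\|_\mu$. Lemma 4.1 therefore yields
$$\|\Delta_{j+1}\|\le\Big(1-\frac1{4\Gamma}\Big)\|\Delta_j\|+3\xi\|g_j\|_\mu.\tag{18}$$

We claim that $\|\Delta_j\|\le\Gamma$ and $\|g_j\|_\mu\le\sqrt M+6\Gamma j$ for all $j\le n$. Both hold at $j=0$. If they hold at $j$, then $\|\mathbb Ex_j\|\le3\Gamma$, and $3\xi\|g_j\|_\mu\le\epsilon/(16\Gamma)$ by (16). Inequalities (17) and (18) then give both bounds at $j+1$.

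Iterating (18), we find $\|\Delta_n\|\le\Gamma e^{-n/(4\Gamma)}+\epsilon/4\le\epsilon/2$. On every sample path $\|x_{j+1}\|\le3\|w\|_1\|x_j\|$, since $\|w\|_1\ge1$. By (3), the mean squared error of the average is at most
$$\frac{\epsilon^2}{4}+\frac{\big(3e^{C_1\ell G(\rho)}\big)^{2n}}{N}.$$
This is at most $\epsilon^2$ under the stated condition on $\log N$. ∎

## 7 Proof of Lemma 2.1

If $\Pi f=0$, Assumption 2.2 gives $\|f\|_\mu\le\tau\|(I-P)f\|_\mu$. Applying this to a partial sum shows that for every $m$,
$$\Big\|\sum_{j<m}P^jf\Big\|_\mu\le\tau\|(I-P^m)f\|_\mu\le2\tau\|f\|_\mu.\tag{19}$$
Use the parameters in (5), and set
$$m=\lceil2e\tau\rceil,\qquad n=\Big\lceil\frac{162\,\Gamma\tau}{N\epsilon_1^2}\Big\rceil,\qquad p=U_m^\ell,\qquad w=p\,U_n .$$
By (19), both $\|p(P)-\Pi\|$ and $\|w(P)-\Pi\|$ are at most $\xi$. The running time is at most $\ell m+n+h$, as required.

Recall that $Z_h=\mathbb E_\mu Y_0$. Let $v(s)=\mathbb E_s\|n^{-1}\sum_{t<n}(Y_t-Z_h)\|_F^2$, so that $v\le36$. The coefficients of $p$ form a probability vector, so Jensen's inequality gives
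$$\mathbb E\|\hat Z(i)-Z_h\|_F^2\le\sum_s\nu(s)\,(p(P)v)(s)\le\Pi v+36\sqrt M\xi .$$

To bound $\Pi v$, fix a lag $k$. Let $X_t$ be $\phi(s_t)y(s_{t+k},s_{t+k+1})^T$ minus its stationary mean, and let $f(s)=\mathbb E_sX_0$. Then $\Pi f=0$, $\mathbb E_\mu\|X_t\|_F^2\le9$ and $\|f\|_\mu\le3$.

In $\mathbb E_\mu\|\sum_{t<n}X_t\|_F^2$, the pairs with $|t-t'|\le k$ contribute at most $9(2k+1)n$. For $t'>t+k$, the conditional mean of $X_{t'}$ given the path up to time $t+k+1$ is $(P^{t'-t-k-1}f)(s_{t+k+1})$. By (19) and Cauchy–Schwarz, the remaining pairs contribute at most $36\tau n$.

Averaging over $k$ with weights $(1-\beta)\beta^k$, and using $1/(1-\beta)\le\Gamma$, we get $\Pi v\le54\Gamma\tau/n$. Now (3) and Lemma 4.1 give
$$\mathbb E\|\bar Z-Z\|_F^2\le36M\xi^2+\frac{54\Gamma\tau}{Nn}+\frac{36\sqrt M\xi}{N}\le\epsilon_1^2 .$$
By Lemma 4.1, the algorithm is $\epsilon$-accurate. ∎

## 8 Conclusions

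For regular $\Omega$, the optimal time for $N$ agents to compute the TD($\lambda$) fixed point is of order $\tau/(N\epsilon^2)+B(N,L)$, and one final average attains it. The numerical range of the chain determines how much of the burn-in additional agents can remove. Taking $\phi\equiv1$ gives the same conclusion for estimating a stationary mean from parallel non-reversible Markov chains. We do not know whether Theorem 3.2 holds without regularity, or whether the same times can be reached without prior knowledge of $\Omega$ and $\tau$.

## References

- M. Akian, S. Gaubert, Z. Qu and O. Saadi (2022). Multiply accelerated value iteration for non-symmetric affine fixed point problems and application to Markov decision processes. *SIAM J. Matrix Anal. Appl.* arXiv:2009.10427.
- D. Aristoff (2015). The parallel replica method for computing equilibrium averages of Markov chains. arXiv:1501.00217.
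- J. Boyan (2002). Technical update: least-squares temporal difference learning. *Machine Learning* 49.
- P. Cowal, N. F. Marshall and S. Pollock (2025). Random walks, Faber polynomials and accelerated power methods. arXiv:2510.24608.
- M. Crouzeix and C. Palencia (2017). The numerical range is a $(1+\sqrt2)$-spectral set. *SIAM J. Matrix Anal. Appl.* 38.
- J. Garnett and D. Marshall (2005). *Harmonic Measure*. Cambridge University Press.
- B. Gyori and D. Paulin (2012). Non-asymptotic confidence intervals for MCMC in practice. arXiv:1212.2016.
- D. Huo, Y. Chen and Q. Xie (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *SIGMETRICS*.
- P. Jacob, J. O'Leary and Y. Atchadé (2020). Unbiased Markov chain Monte Carlo methods with couplings. *J. R. Stat. Soc. B* 82.
- S. Khodadadian, P. Sharma, G. Joshi and S. T. Maguluri (2022). Federated reinforcement learning: linear speedup under Markovian sampling. *ICML*.
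- R. Liu and A. Olshevsky (2023). Distributed TD(0) with almost no communication. *IEEE Control Systems Letters* 7.
- C. Margossian, M. Hoffman, P. Sountsov, L. Riou-Durand, A. Vehtari and A. Gelman (2021). Nested $\hat R$: assessing the convergence of Markov chain Monte Carlo when running many short chains. arXiv:2110.13017.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain and P. Netrapalli (2020). Least squares regression with Markovian data: fundamental limits and algorithms. *NeurIPS*.
- S. Salgia and Y. Chi (2024). The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981.
- R. Schilling, R. Song and Z. Vondraček (2012). *Bernstein Functions*, second edition. De Gruyter.
- H. Tian, I. Ch. Paschalidis and A. Olshevsky (2024). One-shot averaging for distributed TD($\lambda$) under Markov sampling. arXiv:2403.08896.
- J. Tsitsiklis and B. Van Roy (1997). An analysis of temporal-difference learning with function approximation. *IEEE Trans. Automat. Control* 42.
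- S. R. S. Varadhan (1995). Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion. *Ann. Inst. H. Poincaré Probab. Statist.* 31.
- H. Wang, A. Mitra, H. Hassani, G. Pappas and J. Anderson (2023). Federated temporal difference learning with linear function approximation under environmental heterogeneity. Preprint.
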